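\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\L{{\bf L}}
\def\C{{\cal C}}
\def\J{{\cal J}}
\def\I{{\cal I}}
\def\D{{\cal D}}
\def\F{{\cal F}}
\def\ve{\varepsilon}
\def\one{{\bf 1}}
\def\meas{\hbox{meas}}
\def\v{\medskip}
\def\endproof{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf Optimal Removal of a Planar Invasion with Concave Growth
Acts Only on the Boundary of a Moving Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a reaction-diffusion equation in the plane, where a pest is removed by an additive,
measure-valued control whose cost is a convex function of the total removal rate.
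For a $\C^2$ source $f$, we prove that an optimal control never acts where the density $u$ is
positive and $f''(u)<0$. If $f''<0$ everywhere, optimal controls are thus singular measures, which
leave the population untouched on a moving set and absorb it at the boundary. The parabolic problem is then
equivalent to an optimization problem for a moving Borel set, with no sharp interface limit and no symmetry
assumption. If in addition the initial density has compact support, this set is bounded at almost every time when
the control is active.
\end{abstract}

\section{Introduction}
\label{sec:1}

A basic model for the eradication of an invasive species is the controlled equation
\begin{equation}\label{rd}
u_t~=~f(u)+\Delta u-\mu,\qquad\qquad u\geq 0.
\end{equation}
Here $u(t,x)$ is the density of the pest at the point $x\in\R^2$, while $f$ is its growth rate. The control $\mu$ is a positive
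measure, which records where and when individuals are removed. We call {\it effort} the total amount
$m(t)$ removed per unit time. Bressan, Chiri and Salehi \cite{BCS} posed the following problem.
\begin{itemize}
\item[{\bf (OP1)}] {\it Given $T>0$ and an initial density $u_0\in\L^1(\R^2)$ with $0\le u_0\le 1$, minimize
\begin{equation}\label{cost}
\J~\doteq~\int_0^T\phi(m(t))\,dt+\I(u),\qquad\quad
\I(u)~\doteq~\kappa_1\int_0^T\!\!\int u\,dx\,dt+\kappa_2\int u(T,x)\,dx .
\end{equation}}
\end{itemize}
They proposed to approximate it by a problem where one only steers the boundary of a contaminated set.
This proposal rests on the study of traveling profiles. When $f''<0$, they showed that the cheapest
profile with a prescribed speed is driven by a point mass located at the edge of its support. For a bistable model with removal
proportional to the density, they recovered the cost of a smooth moving set in a sharp interface limit.

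These results concern specially constructed solutions. They leave open whether the minimizers of {\bf (OP1)}
have anything to do with moving sets. The aim of this paper is to show that, for concave growth,
the description by a moving set is exact: it holds for every minimizer, at fixed diffusivity and for arbitrary initial data.
We shall use the following assumptions.
\begin{itemize}
\item[{\bf (A1)}] {\it $f\in\C^2([0,1])$ and $f(0)=f(1)=0$.}
\item[{\bf (A2)}] {\it $f''(u)<0$ for every $u\in[0,1]$.}
\item[{\bf (A3)}] {\it $\phi:\R_+\mapsto[0,+\infty]$ is convex and lower semicontinuous, with $\phi(0)=0$ and
$\phi(s)/s\to+\infty$ as $s\to+\infty$. The constants $\kappa_1,\kappa_2\ge0$ are not both zero.
If $\kappa_1=0$, then $\phi(s)>0$ for all $s>0$.}
\end{itemize}
Notice that {\bf (A3)} covers quadratic costs and, when $\kappa_1>0$, a plain upper bound on the effort.
Under {\bf (A1)} and {\bf (A3)} optimal controls exist, and we prove that each of them has the following properties.
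\begin{itemize}
\item It gives zero mass to the set where $u>0$ and $f''(u)<0$ (Theorem~\ref{t:41}). This applies to monostable and bistable sources alike.
\item If {\bf (A2)} holds, it is a singular measure, concentrated on the boundary of the set $\Omega=\{u>0\}$ and
uniquely determined by this set (Theorem~\ref{t:61}). Thinning the population is never optimal.
\item If {\bf (A2)} holds and $u_0$ has compact support, then the section $\Omega(t)$ is bounded for a.e.~$t$ such that $m(t)>0$,
although the heat equation has infinite speed of propagation. When $\phi'(0)=0$, this is true for a.e.~$t\in[0,T]$ (Theorem~\ref{t:51}).
\end{itemize}

\begin{remark} {\rm We obtain $\Omega$ as a Borel set. We do not prove that it is open, or that its boundary has finite length.}
\end{remark}

Concavity suggests that any two-sided perturbation $z$ of the density should lower the cost by an amount of order
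$\|z\|^2_{\L^2}$. The difficulty is that the effort must be preserved at every instant, and this is an infinite family of constraints.
Perturbations which meet all of them need not exist. For example, $\mu(t,\cdot)$ could be a single point mass in very irregular motion. Moreover,
because of the constraint $u\ge0$, a local change affects the amount removed at later times. We shall impose only $N$ of the
constraints, paying a price of order $1/N$ for the others. A sparse perturbation, found at a vertex of a polytope, then gains more than any
fixed multiple of $1/N$. The plane is the critical case for this argument, and the margin is logarithmic.

The paper is organized as follows. Section~\ref{sec:2} defines admissible controls, proves the existence of an optimal one, and
collects some properties of heat potentials. In Section~\ref{sec:3} we estimate the price of changing the time schedule of the effort.
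This yields the necessary condition on which everything else depends. Section~\ref{sec:4} contains the main theorem.
In Section~\ref{sec:5} we prove that the contaminated set is bounded, and in Section~\ref{sec:6} we formulate the equivalent problem for a moving set.

The geometric problem proposed in \cite{BCS} is studied in \cite{BCS2}, and its open questions are surveyed in \cite{B}.
Further results on controlled traveling profiles are given in \cite{BT1,BT2,BZ}. For the existence of
measure-valued harvesting strategies, and for necessary conditions, see \cite{BCoS,CG,CGS}.
To our knowledge, the structure of the minimizers of {\bf (OP1)} for general data has not been described before.
Several of our ideas have precedents. Oscillating perturbations were used in \cite{MNP,M} to prove that certain bounded
optimal controls are bang-bang; see \cite{FMP} for related free boundary problems. The exchange of individuals in
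Section~\ref{sec:5} is a counterpart of the path swapping arguments in \cite{BCH,BEES}, which produce barriers in linear optimal
stopping problems. The existence of optimal Dirichlet domains within a weak class of sets goes back to \cite{BD}, in the elliptic case.
Removal at the edge also occurs in models of selection \cite{BBNP}, where it is part of the definition of the dynamics.

\section{Measure-valued controls}
\label{sec:2}

We write $y=(t,x)$ for a point of the strip $\Pi\doteq[0,T]\times\R^2$. Distances and closed balls $B(y,\rho)$ refer to the parabolic metric
defined by $\|y\|\doteq(t^2+|x|^4)^{1/4}$. The measure of $B(y,\rho)$ is thus a constant times $\rho^4$. We call $P_t$ the heat semigroup, and
$$G(t,x)\doteq\frac{1}{4\pi t}\,e^{-|x|^2/4t}\quad\hbox{if } t>0,\qquad\qquad G(t,x)\doteq0\quad\hbox{if } t\le0$$
the heat kernel. Positive and negative parts are denoted by $z_+,z_-$. We extend $f$ to a $\C^2$ function on $\R$, with $|f'|,|f''|\le L$.
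When {\bf (A2)} holds, the extension is taken to be concave. The following standard facts will be used (see \cite{D,Li} for the underlying theory).
\begin{itemize}
\item[{\bf (F1)}] (Kato's inequality). If $z,F\in\L^1_{loc}$ and $z_t-\Delta z\le F$ on an open set, then $(z_+)_t-\Delta z_+\le F\,\one_{\{z>0\}}$.
All our comparison arguments follow from this.
\item[{\bf (F2)}] Let $\rho\le1$. If $z\ge0$ is bounded and $z_t-\Delta z\le2Lz$ on $B'\doteq B(y,\rho)\cap\{t<T\}$, then
$z\le C\rho^{-4}\iint_{B'}z$ a.e.~on $B'\cap B(y,\rho/2)$.
\item[{\bf (F3)}] If $c$ is bounded and $c\le L$, the operator $\partial_t-\Delta-c(t,x)$ has a fundamental solution on $\Pi$, with $0\le\Gamma(y,y')\le e^{LT}G(y-y')$.
\item[{\bf (F4)}] The map $\nu\mapsto G*\nu$ is compact, from finite measures on $\Pi$ into $\L^1_{loc}(\Pi)$.
\end{itemize}

\begin{definition}\label{d:21}
A pair $(u,\mu)$ is {\em admissible} if $\mu$ is a finite positive measure on $\Pi$ whose projection on the $t$-axis has a density $m$,
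while $u\in\L^1(\Pi)$ satisfies, almost everywhere, $0\le u\le1$ and
\begin{equation}\label{mild}
u~=~P_tu_0+G*f(u)-G*\mu .
\end{equation}
We call $M(t)\doteq\int_0^tm(s)\,ds$ the {\em cumulative effort}. The pair is {\em optimal} if it minimizes (\ref{cost}) among all admissible pairs.
\end{definition}

Since $\mu$ can be singular, pointwise values of $u$ matter. For $t>0$ we always define $u(t,x)$ as the right hand side of (\ref{mild}).
This function is upper semicontinuous, and $t\mapsto u(t,\cdot)$ is continuous with values in $\L^1$. By monotone convergence,
\begin{equation}\label{rep}
u(t,x)~=~\lim_{s\to0+}\bigl(P_su(t-s,\cdot)\bigr)(x).
\end{equation}
Hence $0\le u\le\min\{1,e^{Lt}P_tu_0\}$ at every point, and $G*\mu$ is bounded.

\begin{proposition}\label{p:21}
Under the assumptions {\bf (A1)} and {\bf (A3)}, an optimal pair exists.
\end{proposition}

{\bf Proof.} The control $\mu=0$ has finite cost. Let $(u_j,\mu_j)$ be a minimizing sequence. Since $\phi$ is superlinear, along a subsequence
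$m_j\rightharpoonup\bar m$ in $\L^1$, while $\mu_j$ converges vaguely to a measure $\mu$ with effort $m\le\bar m$.
By {\bf (F4)} and the bound $u_j\le e^{Lt}P_tu_0$, we can assume that $u_j\to u$ in $\L^1(\Pi)$. The identity (\ref{mild}) passes to the limit in the sense of
distributions, on $\Pi$ and also at $t=T$. The conclusion follows, because $\phi$ is convex, lower semicontinuous and nondecreasing.
\endproof

The next lemma shows that $\mu$ is made of pieces with continuous potential. Step {\bf 2} of its proof adapts the classical
argument for the Evans--Vasilesco theorem \cite{D}.

\begin{lemma}\label{l:21}
Let $(u,\mu)$ be admissible and let $V$ be a Borel set with $\mu(V)>0$. Then there is a compact set $S\subset V\cap\{0<t<T\}$ such that the restriction $\sigma$ of $\mu$ to $S$
is nonzero, and the following holds.
\begin{itemize}
\item[(i)] The effort of $\sigma$ is bounded by a constant $m_0$.
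\item[(ii)] Setting $G_\tau\doteq G\,\one_{\{t<\tau\}}$, one has $\omega(\tau)\doteq\sup_y\,(G_\tau*\sigma)(y)\to0$ as $\tau\to0$.
In particular, $G*(g\sigma)$ is bounded and continuous for every bounded Borel function $g$.
\item[(iii)] As $\rho\to0$, one has $\rho^{-4}\iint_{B(y,\rho)}|u-u(y)|\to0$ uniformly for $y\in S$.
\end{itemize}
\end{lemma}

{\bf Proof. 1.} Since $G*\mu$ is finite, $G_\tau*\mu\to0$ at every point. By Egorov's theorem we can choose $S$ so that (i) holds and
$\omega_0(\tau)\doteq\sup_SG_\tau*\mu\to0$. We claim that
\begin{equation}\label{Theta}
\Theta(\rho)~\doteq~\sup_{y}\ \sup_{r\le\rho}\ r^{-2}\sigma(B(y,r))~\to~0\qquad\hbox{as }\rho\to0 .
\end{equation}
Indeed, assume $\sigma(B(y,r))\ge\theta r^2$, and let $y'=(t',x')$ be a point of $S\cap B(y,r)$ with largest time coordinate. By (i), a mass
at least $\theta r^2/2$ in this ball comes before the time $t'-\theta r^2/2m_0$. Evaluating the potential at $y'$ we obtain
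$\omega_0(3r^2)\ge\frac{\theta}{16\pi}e^{-2m_0/\theta}$, which is false for small $r$.
\v

{\bf 2.} Fix any point $y=(t,x)$, and let $\sigma'\ne0$ be the restriction of $\sigma$ to the times in $\,]t-\tau,t[\,$. By (i), for all $r>0$ we have
$$\sigma'(B(y,r))~\le~\theta_\tau r^2,\qquad\qquad\theta_\tau~\doteq~\max\bigl\{\Theta(\tau^{1/4}),\,m_0\tau^{1/2}\bigr\}.$$
Let $y'$ be a point in the support of $\sigma'$ at minimal distance $\rho$ from $y$. Then $(G*\sigma')(y')\le\omega_0(\tau)$. If $\rho>0$, we use the bounds
$$G(y-y'')\le\frac{C}{\|y-y''\|^2},\qquad\quad|G(y-y'')-G(y'-y'')|\le\frac{C\rho}{\|y-y''\|^3},$$
the first for $\rho\le\|y-y''\|\le2\rho$ and the second for $\|y-y''\|>2\rho$. Summing over dyadic annuli, we find
$(G*\sigma')(y)\le\omega_0(\tau)+C\theta_\tau$. Hence $\omega(\tau)\to0$. Cutting off $G$ smoothly near $t=0$, we see that $G*(g\sigma)$ is a uniform limit of
bounded continuous functions.
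\v

{\bf 3.} By Vitali's lemma, the set where $\limsup_{r\to0}r^{-2}\mu(B(y,r))>\theta$ can be covered by balls $B(y_i,5r_i)$, with $r_i$ arbitrarily small and
$\sum r_i^2\le\mu(\Pi)/\theta$. By (\ref{Theta}) this set is $\sigma$-negligible. Hence $\mu(B(y,r))=o(r^2)$ at $\sigma$-a.e.~point $y=(t,x)$.

Fix such a point. By upper semicontinuity and (\ref{rep}), the bounded functions $\xi\mapsto u(t-2\rho^2,x+\rho\xi)$ converge to the constant $u(y)$ in $\L^1_{loc}$.
Write Duhamel's formula starting from the time $t-2\rho^2$. On $B(y,\rho)$, the free term tends uniformly to $u(y)$, and the contribution of $f$ is $O(\rho^2)$.
The contribution of $\mu$ has mean value at most
$$C\rho^{-2}\sum_{j\ge0}e^{-c4^j}\mu\bigl(B(y,2^{j+1}\rho)\bigr),$$
which tends to zero. The limit in (iii) thus holds $\sigma$-a.e. By Egorov's theorem it is uniform on a smaller compact set, for which (i) and (ii) remain valid.
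\endproof

\section{Rescheduling the control effort}
\label{sec:3}

Our competitors will solve (\ref{rd}) only up to an error, and will not use exactly the available effort. We say that $(\tilde u,\tilde\mu)$ is a
{\it pair with remainder} $R\in\L^1(\Pi)$ if $\tilde\mu\ge0$ has an effort $\tilde m\in\L^1$, and if $\tilde u\in\C([0,T];\L^1)$ is a mild solution of
\begin{equation}\label{rem}
\tilde u_t~=~f(\tilde u)+\Delta\tilde u-\tilde\mu+R,\qquad\quad\tilde u\ge0,\qquad\quad\tilde u(0,\cdot)=u_0 .
\end{equation}
A positive remainder represents growth that will not actually occur, hence a gain. The cumulative efforts corresponding to $\tilde m,\hat m$ are denoted by $\tilde M,\hat M$.

\begin{lemma}\label{l:31}
Assume {\bf (A1)}. Let $(\tilde u,\tilde\mu)$ be a pair with remainder $R$. Let $\hat m\ge0$ be integrable, and let
$\ve>\|\tilde M-\hat M\|_{\L^\infty}+\|R_-\|_{\L^1}$ and $\ve_0>0$. Then there is an admissible pair $(u',\mu')$, with $\mu'\in\L^1(\Pi)$ and with effort $\le\hat m$, such that for all $t$
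\begin{equation}\label{resc}
\int u'(t,x)\,dx~\le~\max\left\{\ve_0,~\int\tilde u(t,x)\,dx+3e^{LT}\ve-e^{-LT}\int_0^t\!\!\int R_+\right\}.
\end{equation}
\end{lemma}

{\bf Proof. 1.} The individuals that $\tilde\mu$ would remove are placed in a queue, which is served at the rate $\hat m$. Let $Y$ solve
$$\dot Y~=~LY+\int R_-\,dx+\tilde m-\hat m,\qquad\quad Y(0)=2\ve .$$
An integration by parts gives $\ve\le Y\le3e^{LT}\ve$. Let $q\ge0$ solve
$$q_t-\Delta q~=~\Big(L-\frac{\hat m}{Y}\Big)q+R_-+\tilde\mu,$$
with positive initial data of mass $2\ve$. Then $\int q\,dx=Y$. Setting $\bar u\doteq\tilde u+q$ and $\gamma\doteq\hat mq/(Y\bar u)$, we obtain
\begin{equation}\label{super}
\bar u_t-\Delta\bar u~\ge~f(\bar u)+R_+-\gamma\bar u,\qquad\quad\int\gamma\bar u\,dx=\hat m,\qquad\quad0\le\gamma\le\hat m/\ve .
\end{equation}

{\bf 2.} We now apply the removal rate $\gamma$ to the true equation, and spread any unused effort over the whole population. Namely, we solve
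$$u'_t-\Delta u'=f(u')-(\gamma+b)u',\qquad u'(0,\cdot)=u_0,\qquad
b(t)\doteq\frac{\bigl[\hat m-\int\gamma|u'|\,dx\bigr]_+}{\max\{\|u'(t,\cdot)\|_{\L^1},\,e^{-LT}\ve_0\}}\,.$$
The right hand side is Lipschitz continuous on $\L^1(\R^2)$, with a constant which is integrable in time. Hence a unique mild solution exists, and
$0\le u'\le\min\{1,\bar u\}$ by comparison. The control $\mu'\doteq(\gamma+b)u'$ has effort $\le\hat m$, with equality as long as $\int u'dx\ge e^{-LT}\ve_0$.
Up to the first time when this fails, (\ref{super}) yields
$$\frac{d}{dt}\int(\bar u-u')\,dx~\ge~-L\int(\bar u-u')\,dx+\int R_+\,dx,$$
and (\ref{resc}) follows. At all later times one has $\int u'dx\le\ve_0$.
\endproof

\begin{remark}\label{r:31} {\rm Apply the lemma to an admissible pair, with $R=0$ and $\hat m=m$. It follows that the infimum of $\J$ over
controls in $\L^1(\Pi)$ equals the minimum over measures.}
\end{remark}

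\begin{proposition}\label{p:31}
Assume {\bf (A1)} and {\bf (A3)}. Let $(u,\mu)$ be optimal, and let $t_1<T$ be such that $\int u(t_1,x)\,dx>0$. Then there is a constant $C_1$ with the following property.
Let $(\tilde u,\tilde\mu)$ be a pair with remainder $R\ge R_1-R_2$, where $R_1,R_2\ge0$, and assume $\tilde u\ge u/2$. Then, for every integrable $\hat m\ge m$,
\begin{equation}\label{nec}
\min\Big\{1,\int_0^{t_1}\!\!\!\int R_1\Big\}\le C_1\Big(\|R_2\|_{\L^1}+\|\tilde M-\hat M\|_{\L^\infty}+\bigl[\I(\tilde u)-\I(u)\bigr]_+
+\int_0^T\!\bigl(\phi(\hat m)-\phi(m)\bigr)dt\Big).
\end{equation}
\end{proposition}

{\bf Proof.} Since $R_-\le R_2$ and $R_1\le R_++R_2$, we can assume $R_1=R_+$ and $R_2=R_-$. Call $X$ the left hand side of (\ref{nec}), and let $\ve$ be larger than
the expression in parentheses. Lemma~\ref{l:31}, with $\ve_0=\ve$, provides an admissible pair such that
$$\int u'(t,x)\,dx~\le~\int\tilde u(t,x)\,dx+C\ve-X\,\one_{\{t\ge t_1\}}\min\Big\{\frac12\int u(t,x)\,dx,~e^{-LT}\Big\}.$$
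If $\kappa_1>0$, or if $\kappa_2\int u(T,x)\,dx>0$, its cost exceeds the minimum by at most $C\ve-cX$, with $c>0$. This proves (\ref{nec}).

In the remaining case, $\kappa_1=0$ and $u(T,\cdot)=0$ a.e. Hence $\mu\ne0$, and $\int\phi(m)\,dt>0$ by {\bf (A3)}. We apply the lemma with $\ve_0=\ve$, replacing
$\hat m$ by $\hat m-sm$ and $\ve$ by $\ve+sM(T)$. Here $s=cX$, with $c\in\,]0,1]$ so small that $3e^{LT}cM(T)\le e^{-LT}$. Then
$\I(u')\le\I(\tilde u)+C\ve$. By convexity, $\phi(\hat m-sm)\le\phi(\hat m)-s\phi(m)$. Optimality now gives $cX\int\phi(m)\,dt\le C\ve$.
\endproof

\section{Where an optimal control can act}
\label{sec:4}

\begin{theorem}\label{t:41}
Assume {\bf (A1)} and {\bf (A3)}. Then every optimal pair for {\bf (OP1)} satisfies
\begin{equation}\label{main}
\mu\Big(\bigl\{(t,x)\,;~u(t,x)>0,~~f''(u(t,x))<0\bigr\}\Big)~=~0 .
\end{equation}
\end{theorem}

{\bf Proof. 1.} Assume that (\ref{main}) fails. Then there are $\delta,c_0>0$ and $u^\sharp\ge2\delta$ such that $f''\le-2c_0$ on
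$[u^\sharp-3\delta,u^\sharp+3\delta]$, while $V\doteq\{|u-u^\sharp|\le\delta\}$ has positive $\mu$-measure. Let $S,\sigma$ be given by Lemma~\ref{l:21}. Notice that $u\ge\delta$ on $S$.
By (iii) there is a time $t_1<T$ such that $S\subset\{t<t_1\}$ and $\int u(t_1,x)\,dx>0$. Again by (iii), the set
$$W~\doteq~\bigl\{t<t_1,~|u-u^\sharp|\le2\delta\bigr\}~\supset~S$$
satisfies
\begin{equation}\label{dens}
\lim_{\rho\to0}\ \sup_{y\in S}\ \rho^{-4}\,\meas\bigl(B(y,\rho)\setminus W\bigr)~=~0 .
\end{equation}
In what follows, constants $C$ may depend on the objects chosen so far. They never depend on $k,g,N,\Lambda,D,A,h$, which are introduced below.
\v

{\bf 2.} We construct a linear family of perturbations which respects the constraint $u\ge0$. First, the removal by $\mu-\sigma$ is slightly delayed. For $k\ge1$ define
\begin{equation}\label{delay}
w~\doteq~(e^{-kt}G)*(\mu-\sigma),\qquad\quad v~\doteq~u+w,\qquad\quad a~\doteq~kw/v~\in~[0,k],
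\end{equation}
with $a=0$ where $v=0$. Then
\begin{equation}\label{veq}
v_t-\Delta v~=~f(u)-av-\sigma .
\end{equation}
By Lemma~\ref{l:21}, $v$ is bounded and continuous for $t>0$, and $v\ge u\ge\delta$ on $S$. The control $av+\sigma$ has cumulative effort $M(t)-\int w(t,x)\,dx$. Moreover,
\begin{equation}\label{wsmall}
\sup_t\int w(t,x)\,dx~\le~\sup_t\int_0^te^{-k(t-s)}m(s)\,ds~\to~0\qquad\hbox{as }k\to\infty .
\end{equation}
Given a bounded Borel function $g$, let $z$ be the solution of
\begin{equation}\label{zeq}
z_t-\Delta z~=~\bigl(f'(u)-a\bigr)z-g\sigma,\qquad\quad z=0\quad\hbox{for }t\le0 .
\end{equation}
It is bounded, continuous and integrable, and depends linearly on $g$. We claim that
\begin{align}
|z|~&\le~C\|z\|_{\L^\infty}\,v,\label{zv}\\
\|z\|_{\L^\infty}~&\le~C\tau^{-1}\|z\|_{\L^2(\Pi)}+C\,\omega(\tau)\sup|g|\qquad\hbox{for }0<\tau\le T.\label{zinf}
\end{align}
To prove (\ref{zv}), take $\theta>\|z\|_{\L^\infty}/\delta$ and consider $\zeta\doteq\pm z-\theta e^{2Lt}v$. Then $\zeta_+$ vanishes near $S$, and also for small times.
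Since $|f(u)|\le Lv$, outside $S$ we have $\zeta_t-\Delta\zeta\le(f'(u)-a)\zeta$. By {\bf (F1)}, $\zeta_+\equiv0$. Next, by {\bf (F3)}, for $s\in[\tau/2,\tau]$ one has
$$|z(t,x)|~\le~Cs^{-1/2}\|z(t-s,\cdot)\|_{\L^2}+C\,\omega(\tau)\sup|g| .$$
Averaging over $s$ we obtain (\ref{zinf}).
\v

{\bf 3.} We claim that for every $\eta>0$ there is a finite dimensional space $X\subset\L^2(\Pi)$, independent of $k$ and $g$, such that
\begin{equation}\label{loc}
z\perp X\qquad\Longrightarrow\qquad\iint_{\Pi\setminus W}z^2~\le~\eta\iint_\Pi z^2 .
\end{equation}
By homogeneity, assume $\|z\|_{\L^2}=1$. Call $\rho(y)$ the distance from $y$ to $S$. Since $a\ge0$, outside $S$ we can apply {\bf (F2)} to $z^2$. This gives
\begin{equation}\label{mv}
z(y)^2~\le~C\rho(y)^{-4}\iint_{B(y,\rho(y)/2)\cap\Pi}z(y')^2\,dy'\qquad\hbox{if }0<\rho(y)\le1 .
\end{equation}
Integrate over the points $y\notin W$ with $\rho(y)\le\rho_0$, and exchange the order of integration. For a fixed $y'$, the relevant points $y$ satisfy
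$\frac23\rho(y')\le\rho(y)\le2\rho(y')$, and lie in a ball of radius $2\rho(y')\le3\rho_0$ centered on $S$. By (\ref{dens}), the resulting integral is $\le\eta/2$ when $\rho_0$ is small.
We also require that the closed $\rho_0$-neighborhood of $S$ lie in the interior of $\Pi$.

Next, let $\xi:\Pi\mapsto[0,1]$ be smooth, vanish near $S$, and equal $1$ where $\rho\ge\rho_0$. Then
$$\bigl(\partial_t-\Delta-f'(u)+a\bigr)(\xi z)~=~F~\doteq~(\xi_t-\Delta\xi)z-2\nabla\xi\cdot\nabla z .$$
The function $F$ is supported in a fixed compact set disjoint from $S$. Since $a\ge0$, the local energy estimate gives $\|F\|_{\L^2}\le C$.
By {\bf (F1)}, both $\xi z$ and $a\xi z$ are bounded in $\L^1$. By {\bf (F4)}, the functions $\xi z$ thus form a relatively compact subset of $\L^1_{loc}$.
They are uniformly bounded by {\bf (F2)}, and have uniform Gaussian decay at infinity by {\bf (F3)}. Hence they are relatively compact in $\L^2(\Pi)$.
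Choose $X$ so that each of them has distance $\le\eta/2$ from $X$. If $z\perp X$, then $\iint_{\{\rho\ge\rho_0\}}z^2\le\iint z\cdot\xi z\le\eta/2$. This proves (\ref{loc}).

From now on we fix $\eta\doteq\min\{1/2,\,c_0/(4C_1L)\}$, with $C_1$ as in Proposition~\ref{p:31}.
\v

{\bf 4.} Given $N\ge1$, choose $k$ so that $\int w(t,x)\,dx\le1/N$ for all $t$. Choose times $\tau_1<\cdots<\tau_N=T$ with $M(\tau_j)=jM(T)/N$. We say that $g$ is {\it balanced} if $g\ge-1$ and
\begin{equation}\label{bal}
z\perp X,\qquad\I(z)=0,\qquad\int_0^{\tau_j}\!\!\!\int az\,dx\,dt+\int_{\{t\le\tau_j\}}g\,d\sigma=0\quad(j=1,\ldots,N).
\end{equation}
These are $N+1+\dim X$ linear conditions. We claim that there is a constant $C_2$ with the following property. For every $A\ge1$ there is a sequence $\ve_N\to0$ such that,
for $N$ large, every balanced $g\le A$ satisfies
\begin{equation}\label{upper}
\|z\|^2_{\L^2}~\le~\frac{C_2}{N},\qquad\qquad\|z\|_{\L^\infty}~\le~\ve_N .
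\end{equation}
It is essential that $C_2$ does not depend on $A$.

By (\ref{zv}) there is $\gamma_0\in\,]0,\delta]$ such that $\|z\|_{\L^\infty}\le\gamma_0$ implies $|z|\le v/2$ and $c_0\|z\|^2_{\L^2}\le1$. Assume first that $\|z\|_{\L^\infty}\le\gamma_0$. Then
$$\tilde u~\doteq~v+z~\ge~u/2,\qquad\qquad\tilde\mu~\doteq~a\tilde u+(1+g)\sigma~\ge~0$$
form a pair with remainder
$$R~=~f(u)+f'(u)z-f(u+z+w)~\ge~c_0z^2\one_W-\bigl(Lz^2\one_{\Pi\setminus W}+Lw\bigr).$$
By (\ref{bal}), $\I(\tilde u)-\I(u)=\I(w)\le C/N$, and $|\tilde M-M|\le1/N$ at the times $\tau_j$. Since $\tilde M$ and $M$ are both nondecreasing, it follows that
$\|\tilde M-M\|_{\L^\infty}\le(1+M(T))/N$. Proposition~\ref{p:31}, with $\hat m=m$, yields
$$c_0\iint_Wz^2~\le~\frac CN+C_1L\iint_{\Pi\setminus W}z^2 .$$
By (\ref{loc}) and the choice of $\eta$, this is the first inequality in (\ref{upper}). The second follows from (\ref{zinf}), with
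$\ve_N\doteq C\inf_\tau\bigl\{\tau^{-1}(C_2/N)^{1/2}+A\,\omega(\tau)\bigr\}$.

Finally, the case $\|z\|_{\L^\infty}>\gamma_0$ cannot occur once $\ve_N<\gamma_0$. Otherwise, multiplying $g$ by a factor in $\,]0,1[\,$, we would obtain a balanced function $\le A$
for which $\|z\|_{\L^\infty}=\gamma_0$, contrary to what we just proved.

The rest of the proof constructs a balanced function that violates (\ref{upper}).
\v

{\bf 5.} Fix a large constant $\Lambda\ge4$, and set $s_0\doteq\sigma(S)$. For $j\ge0$, let $\D_j$ be the grid of half-open dyadic boxes of size $4^{-j}\times2^{-j}\times2^{-j}$.
A box $Q\in\D_j$ with center $y_Q$ lies in $B(y_Q,2^{-j})$. The ball $Q^*\doteq B(y_Q,\Lambda2^{-j})$ contains the parent of $Q$, and
\begin{equation}\label{overlap}
\sum_{Q\in\D_j}\sigma(Q^*)~\le~C\Lambda^4s_0 .
\end{equation}
We claim that there is $D=D(\Lambda)$ such that, for some arbitrarily small $h>0$, one can find disjoint dyadic boxes $Q_1,\ldots,Q_p$ with
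\begin{equation}\label{boxes}
\sigma(Q_i)\ge\frac hD,\qquad\quad\sigma(Q_i^*)\le Dh,\qquad\quad\sum_i\sigma(Q_i)\ge\frac{s_0}2 .
\end{equation}

Let $\F_h$ be the family of maximal dyadic boxes with $0<\sigma(Q)\le h$. Together they carry all of $\sigma$. For $h$ small none of them belongs to $\D_0$, so that maximality implies
$\sigma(Q)\le h<\sigma(Q^*)$. Since every box in $\D_j$ has mass $\le m_04^{-j}$, their levels satisfy $j\le\ln(1/h)+C$.
Call $Q$ {\it bad} if $\sigma(Q^*)>D\sigma(Q)>0$, and let $b(h)$ be the total mass of the bad boxes in $\F_h$. For $D\ge e$ and small $h_1<h_0$, by (\ref{overlap}) we have
$$\int_{h_1}^{h_0}b(h)\,\frac{dh}h~\le\sum_{j\le\ln(1/h_1)+C}\ \sum_{Q\in\D_j\ {\rm bad}}\sigma(Q)\ln\frac{\sigma(Q^*)}{\sigma(Q)}
~\le~\Big(\ln\frac1{h_1}+C\Big)\frac{\ln D}{D}\,C\Lambda^4s_0 .$$
Choose $D$ so that $C\Lambda^4\ln D/D\le1/4$, and let $h_1\to0$. It follows that $b(h)\le s_0/2$ for some $h<h_0$. The remaining boxes of $\F_h$ satisfy (\ref{boxes}).
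Their diameters tend to zero as $h\to0$, because each level contains only finitely many boxes of positive mass.
\v

{\bf 6.} For such a value of $h$, set
$$N~\doteq~\Big\lfloor\frac{s_0}{12Dh}\Big\rfloor,\qquad\qquad A~\doteq~24D^2 .$$
Consider the vectors $(\theta_1,\ldots,\theta_p)\in[0,A]^p$ for which the function $g\doteq\sum_i(\theta_i-1)\one_{Q_i}$ is balanced and satisfies $\int g\,d\sigma=0$.
They form a compact polytope, which contains $(1,\ldots,1)$. For $h$ small, it is cut out of the cube by at most $2N$ linear equations.

We choose a vertex of this polytope. At most $2N$ of its coordinates lie strictly between $0$ and $A$. Since $\sum\theta_i\sigma(Q_i)\le s_0$, the number of coordinates equal to $A$
is at most $s_0D/(Ah)\le N$. Therefore the set $I\doteq\{i\,;~\theta_i>0\}$ satisfies
\begin{equation}\label{sparse}
\#I\le3N,\qquad\quad\sum_{i\in I}\sigma(Q_i^*)\le\frac{s_0}4,\qquad\quad\sum_{i\in I}\theta_i\,\sigma(Q_i)\ge\frac{s_0}2 .
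\end{equation}

{\bf 7.} For $i\in I$ write $Q_i^*=B(y_i,\Lambda r_i)$, so that $Q_i\subset B(y_i,r_i)$. Let $H:\R\mapsto[0,1]$ be smooth, with $H(s)=0$ for $s\le0$ and $H(s)=1$ for $s\ge1$. Define
$$\chi_i(y)~\doteq~H\Big(1-\frac{\ln(\|y-y_i\|/r_i)}{\ln\Lambda}\Big),\qquad\qquad\chi~\doteq~H\Big(\sum_{i\in I}\chi_i^4\Big).$$
A direct computation gives
$$|\partial_t\chi_i|+|\Delta\chi_i|+|\nabla\chi_i|^2~\le~CF_i,\qquad\quad F_i(y)~\doteq~\frac{\one_{\{r_i\le\|y-y_i\|\le\Lambda r_i\}}}{\|y-y_i\|^2\,\ln\Lambda}\,.$$
Since balls have measure proportional to $\rho^4$, one has $\iint F_i^2=C/\ln\Lambda$. The derivatives of $\chi$ vanish unless $\sum\chi_i^4<1$. In that case H\"older's inequality yields
$$|\chi_t+\Delta\chi|~\le~C\sum_i\chi_i^2F_i+C\Big(\sum_i\chi_i^3F_i^{1/2}\Big)^2~\le~C\Big(\sum_iF_i^2\Big)^{1/2}.$$
Hence
\begin{equation}\label{cap}
\|\chi_t+\Delta\chi\|^2_{\L^2}~\le~\frac{CN}{\ln\Lambda}\,.
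\end{equation}
The function $\chi$ equals $1$ on the boxes $Q_i$, $i\in I$, and vanishes outside the corresponding balls $Q_i^*$. By (\ref{sparse}),
$$\int\chi g\,d\sigma~=~\int\chi(1+g)\,d\sigma-\int\chi\,d\sigma~\ge~\frac{s_0}4\,.$$
For $h$ small, $\chi$ has compact support in the interior of $\Pi$ and can be used as a test function in (\ref{zeq}). By (\ref{zv}), (\ref{upper}) and (\ref{cap}) we obtain
$$\frac{s_0}4~\le~\iint z(\chi_t+\Delta\chi)+\iint\bigl(f'(u)-a\bigr)z\chi~\le~\Big(\frac{C\,C_2}{\ln\Lambda}\Big)^{1/2}+C\ve_N\iint(L+a)v .$$
The last integral is uniformly bounded, because $\iint av\le M(T)$. We first choose $\Lambda$ so that the first term on the right is $\le s_0/8$. This fixes $D$ and $A$.
Letting $h\to0$, we have $N\to\infty$ and reach a contradiction.
\endproof

\begin{remark} {\rm For the bistable source $f(u)=u(1-u)(u-u^*)$, the theorem shows that an optimal control acts only where $u\le(1+u^*)/3$.}
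\end{remark}

\begin{remark} {\rm The dimension enters in (\ref{cap}), which has no analogue in one space variable. On a circle, the statement corresponding to Theorem~\ref{t:41} is false.
Take $f(u)=u(1-u)$ and $u_0\equiv1/2$. Let $\phi(s)=s^2$ for $s\le1$, and $\phi(s)=+\infty$ otherwise. Every control with effort $\le1$ has a heat potential of size $O(\sqrt T)$.
Hence $u\ge1/4$ if $T$ is small. Yet the zero control is not optimal, because $\phi'(0)=0$.}
\end{remark}

\section{Confinement to a bounded set}
\label{sec:5}

Theorem~\ref{t:41} would allow the control to dig holes in a population which spreads over the whole plane. We now show that, for concave growth,
an active optimal control surrounds the population.

\begin{theorem}\label{t:51}
Assume {\bf (A1)--(A3)}. Let $u_0$ have compact support, and let $(u,\mu)$ be optimal. Then the set $\Omega(t)\doteq\{x\,;~u(t,x)>0\}$ is bounded for a.e.~$t$ such that $m(t)>0$.
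If $\phi'(0)=0$, it is bounded for a.e.~$t\in[0,T]$.
\end{theorem}

{\bf Proof.} A population which has become extinct remains so. It is thus enough to fix $t_1<T$ with $\int u(t_1,x)\,dx>0$, and consider times $t<t_1$.
\v

{\bf 1.} We first show that an individual who is spared will meet some competition. Namely, for $\mu$-a.e.~$(t,x)$ with $t<t_1$, there is an integer $K_0$ such that
\begin{equation}\label{meet}
\bigl(P_\tau u(t+\tau,\cdot)\bigr)(x)~\ge~\exp\bigl(-K_0\tau^{-9/10}\bigr)\qquad\hbox{for all }0<\tau\le t_1-t .
\end{equation}
The left hand side is positive and continuous in $\tau$, so only small values of $\tau$ matter. Let $\mu_0$ be the restriction of $\mu$ to $\{|x|\le m_0,~m(t)\le m_0\}$, with $m_0$ arbitrary.
For $s=2^{-j}$ and $\rho=s^{1/10}$, cover its support by $O(\rho^{-4})$ disjoint boxes of size $\rho^2\times\rho\times\rho$. Call $(t,x)$ {\it late} if the part of its box after the time $t+s$
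has $\mu_0$-mass $<s$. In each box the late points have mass $\le(m_0+1)s$, hence their total mass is $O(s^{3/5})$. By the Borel--Cantelli lemma, $\mu_0$-a.e.~point is late only for finitely many $j$.

Assume that $(t,x)$ is not late, and let $\tau\in[s/2,s]$. The function $\varphi(x')\doteq\exp\bigl(-\sqrt{1+|x'-x|^2/\rho^2}\bigr)$ satisfies $|\Delta\varphi|\le C\rho^{-2}\varphi$.
Test (\ref{rd}) with $\varphi$, from the time $t+\tau$ to the end of the box. Gronwall's lemma gives $\int u(t+\tau,x')\varphi(x')\,dx'\ge cs$. For $s$ small, at least half of this amount comes
from the disc $|x'-x|\le\sqrt\rho$. The left hand side of (\ref{meet}) is therefore $\ge c\,e^{-\rho/2s}=c\exp(-s^{-9/10}/2)$, as required.

As $K_0\to\infty$, the effort of the part of $\mu$ where (\ref{meet}) holds increases to $m$. By Lebesgue's differentiation theorem, a.e.~time $t_*\in\,]0,t_1[\,$ with $m(t_*)>0$ thus has the following property.
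\begin{itemize}
\item[{\bf (P)}] {\it There exist $K_0$ and $\bar s>0$ such that, for every $s\le\bar s$, the points with $t\in[t_*-s,\,t_*-\frac{19}{20}s]$ where (\ref{meet}) holds form a set of positive $\mu$-measure.}
\end{itemize}
We fix such a time $t_*$, and take $\bar s<\min\{1,\,t_*,\,(t_1-t_*)/2\}$. Given $s\le\bar s$, we write $t_0\doteq t_*-s$, and call $\sigma$ the restriction of $\mu$ to the set in {\bf (P)}.
Constants $C$ will be independent of $s$, and of the quantities $k,e_0,\theta,K,\ell$ introduced below.
\v

{\bf 2.} As in (\ref{delay}), but now delaying the whole control, define
$$w\doteq(e^{-kt}G)*\mu,\qquad v\doteq u+w,\qquad a\doteq kw/v,\qquad b\doteq f(u)/v,$$
with $a=b=0$ where $v=0$. Then $v_t-\Delta v=(b-a)v$, where $0\le b\le r\doteq f'(0)$, and (\ref{wsmall}) still holds.
Given $0\le e_0\le u(t_0,\cdot)$, let $e$ be the solution of
\begin{equation}\label{tag}
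e_t-\Delta e~=~(b-a)e,\qquad\quad e(t_0,\cdot)=e_0,
\end{equation}
and set $E(t)\doteq\int e(t,x)\,dx$. Thus $e\le v$ describes a tagged part of the population. We claim that, as $k\to\infty$,
\begin{equation}\label{exch}
\int_{t_0+s/10}^{t_1}\beta(t-t_0)E(t)\,dt~\le~C\int_{t_0}^T\!\!\int ue\,dx\,dt+o(1),\qquad\quad\beta(\tau)\doteq\exp\bigl(-2K_0\tau^{-9/10}\bigr).
\end{equation}

To prove this, we remove some tagged individuals and spare equally many of those removed by $\sigma$. Define
$$h~\doteq~\bigl((1-e^{-kt})G\bigr)*\sigma,\qquad\qquad H(t)~\doteq~\int h(t,x)\,dx .$$
Then $\sigma_k\doteq h_t-\Delta h=k(e^{-kt}G)*\sigma$ satisfies $0\le\sigma_k\le av$ and $\int\sigma_k\,dx=\dot H$.
Fix $\theta>0$, independent of $k$, so small that $\theta E\le1/2$ and $\theta H\le1/2$. For $t\ge t_0$ set
\begin{align*}
\tilde u~&\doteq~v+\theta(Eh-He)~\ge~u/2,\\
\tilde\mu~&\doteq~av-\theta Hae-\theta E\sigma_k+\theta\dot He+\theta\Big(\int ae\,dx\Big)h~\ge~0,
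\end{align*}
while $(\tilde u,\tilde\mu)\doteq(v,av)$ for $t<t_0$. By construction, $\int\tilde u\,dx=\int v\,dx$ and $\int\tilde\mu\,dx=\int av\,dx$. Hence $\I(\tilde u)-\I(u)$ and
$\|\tilde M-M\|_{\L^\infty}$ are both $o(1)$. Since $\dot E=\int(b-a)e\,dx$, the remainder of this pair is
$$R~=~f(u)+\theta\Big(\int be\,dx\Big)h-\theta Hbe-f(\tilde u).$$
By concavity, $f(\tilde u)\le f(u)+f'(u)(\tilde u-u)$. Therefore
$$R~\ge~\theta\bigl(r-f'(u)\bigr)Eh-\theta\Big(\int(r-b)e\,dx\Big)h-\theta H\bigl(r-f'(u)\bigr)e-Lw .$$
By {\bf (A2)} one has $c_0u\le r-f'(u)\le Lu$ for some $c_0>0$. Moreover,
$(r-b)e=(ru-f(u)+rw)\,e/v\le Lue+Lw$. Taking $\theta$ smaller, so that $\theta c_0\iint Euh\le1$, from Proposition~\ref{p:31} we obtain
$$\theta c_0\int_{t_0}^{t_1}E(t)\int uh\,dx\,dt~\le~C\theta\,\sigma(\Pi)\iint ue+o(1).$$
For $t\in[t_0+s/10,\,t_1]$, (\ref{meet}) gives $\int uh\,dx\ge H(t)\beta(t-t_0)$. In addition, $H(t)\ge\sigma(\Pi)/2$ for $k$ large. Dividing by $\theta\sigma(\Pi)$ we obtain (\ref{exch}).
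\v

{\bf 3.} For large constants $K,\ell$, consider the function
$$\Psi(\tau,x)~\doteq~\exp\Big(\tau^{-19/20}(\ell-x_1)-K\tau^{-9/10}\Big),\qquad\quad0<\tau\le T .$$
For $K$ large, a direct computation gives
\begin{equation}\label{barr}
\Psi_\tau+\Delta\Psi+(L+1)\Psi~\le~\frac\Psi\tau\Big(-\frac{19}{20}\ln\Psi-\frac K{40}\tau^{-9/10}\Big)~\le~\varrho(\tau)~\doteq~\frac1\tau\exp\Big(-\frac K{40}\tau^{-9/10}\Big).
\end{equation}
We shall prove by induction, for $s=(3/4)^j\bar s$, the bound
\begin{equation}\label{ind}
u(t,x)~\le~\Psi\bigl(\max\{t-t_*,s\},\,x\bigr)\qquad\hbox{for all }t\in[t_*-s,T],~x\in\R^2 .
\end{equation}
If $u_0$ vanishes for $x_1\ge\ell_0$, then $u\le\exp\bigl(\nu(\ell_0-x_1)+(\nu^2+L)t\bigr)$ for every $\nu>0$. Hence, once $K$ is fixed, we can choose $\ell$ so that (\ref{ind}) holds for $s=\bar s$.
\v

{\bf 4.} Assume that (\ref{ind}) holds for some $s\le\bar s$. Define
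$$Z(t,x)~\doteq~\begin{cases}\Psi(s,x)\exp\bigl((s^{-19/10}+L+1)(t_*+s-t)\bigr)\quad&\hbox{if }t_0\le t\le t_*+s,\\[1mm]
\Psi(t-t_*,x)&\hbox{if }t_*+s\le t\le T.\end{cases}$$
Then $u\le Z$ and, by (\ref{barr}), $Z_t+\Delta Z+LZ\le-u+\varrho(t-t_*)\one_{\{t\ge t_*+s\}}$. Since $e$ has Gaussian decay, we can test (\ref{tag}) with $Z$ and obtain
\begin{equation}\label{ue}
\int_{t_0}^T\!\!\int ue\,dx\,dt~\le~\exp\bigl(Cs^{-9/10}\bigr)\int e_0(x)\Psi(s,x)\,dx+\int_{t_*+s}^T\varrho(t-t_*)E(t)\,dt .
\end{equation}
Insert this bound in (\ref{exch}). For $K$ large, independently of $s$, the last term is absorbed by the left hand side. Indeed, $\beta$ is increasing and $\varrho/\beta\to0$ uniformly on $\,]0,T]$ as $K\to\infty$.
For the times $t>t_1$ we also use the inequality $E(t)\le e^{LT}E(t')$, valid for $t'\le t$, averaged over $t'\in[(t_*+t_1)/2,\,t_1]$.
Keeping only the interval $[t_0+s/10,\,t_0+s/8]$ on the left, and using the same inequality, we conclude that
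\begin{equation}\label{surv}
\limsup_{k\to\infty}E(t_0+s/8)~\le~\exp\bigl(Cs^{-9/10}\bigr)\int e_0(x)\Psi(s,x)\,dx .
\end{equation}
In other words, individuals located where $\Psi$ is small are quickly removed.
\v

{\bf 5.} Fix $x\in\R^2$ and $t\in[t_*-\frac34s,\,t_*+s]$, so that $t-t_0\in[s/4,2s]$. Let $\Gamma$ be the fundamental solution of (\ref{tag}), and set
$$\psi(x')~\doteq~\int\Gamma\bigl(t_0+s/8,x'';\,t_0,x'\bigr)\,dx'',\qquad\qquad\zeta(x')~\doteq~e^{-|x-x'|^2/16s}.$$
By {\bf (F3)} and the semigroup property, $\Gamma(t,x;t_0,x')$ is bounded both by $Cs^{-1}\zeta^2(x')$ and by $Cs^{-1}\psi(x')$. Hence it is bounded by $Cs^{-1}\zeta\sqrt\psi$.
Using (\ref{wsmall}) and the Cauchy--Schwarz inequality, we find
$$u(t,x)~\le~v(t,x)~\le~\frac Cs\Big(\int\psi\,\zeta\,u(t_0,\cdot)\,dx'\Big)^{1/2}\Big(\int\zeta\,u(t_0,\cdot)\,dx'\Big)^{1/2}+o(1).$$
The first integral equals $E(t_0+s/8)$, for the choice $e_0=\zeta u(t_0,\cdot)$. We now let $k\to\infty$, and use (\ref{surv}) together with $u(t_0,\cdot)\le\Psi(s,\cdot)$. Since
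$$\int\zeta(x')\Psi(s,x')^p\,dx'~=~16\pi s\,\exp\bigl(4p^2s^{-9/10}\bigr)\Psi(s,x)^p,$$
this yields
\begin{equation}\label{impr}
u(t,x)~\le~\exp\bigl(C_3s^{-9/10}\bigr)\,\Psi(s,x)^{3/2},
\end{equation}
with $C_3$ independent of $s,K,\ell$.

Given $\tau\in[\frac34s,s]$, set $p\doteq(s/\tau)^{19/20}\in[1,\frac32]$. Interpolating between (\ref{impr}) and the bound $u(t,x)\le\Psi(s,x)$ in (\ref{ind}), we obtain
\begin{align*}
u(t,x)~&\le~\exp\bigl(2(p-1)C_3s^{-9/10}\bigr)\Psi(s,x)^p\\
&=~\Psi(\tau,x)\exp\Big(s^{-9/10}\bigl[2(p-1)C_3-K(p-p^{18/19})\bigr]\Big).
\end{align*}
Since $p-p^{18/19}\ge(p-1)/19$, the choice $K\ge38C_3$ gives $u(t,x)\le\Psi(\tau,x)$. Hence (\ref{ind}) holds with $s$ replaced by $\frac34s$, and the induction is complete.

Letting $s\to0$ in (\ref{ind}), we find that $u(t_*,x)=0$ for $x_1\ge\ell$. The same argument applies to $-x_1$ and $\pm x_2$. Therefore $\Omega(t_*)$ is bounded.
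\v

{\bf 6.} Finally, let $\phi'(0)=0$, and suppose that $m=0$ on a set $J\subset[0,t_1]$ of positive measure. Take $R\doteq\theta\,\one_J(t)\,G(1,x)$ with $\theta>0$ small.
Then $(u,\mu+R)$ is a pair with remainder $R$, and its effort is $\hat m\doteq m+\theta\one_J$. Proposition~\ref{p:31} gives $\theta\le C_1\phi(\theta)$, which is false as $\theta\to0$.
Hence $m>0$ a.e.~on $[0,t_1]$, and the last statement follows.
\endproof

\section{The equivalent problem for a moving set}
\label{sec:6}

Let $t\mapsto\Omega(t)$ be a smooth family of bounded open sets, with $u_0=0$ outside $\Omega(0)$. Solve the uncontrolled equation inside these sets, with $u=0$ on their boundaries,
and extend the solution by zero. This produces a solution of (\ref{rd}), where $\mu$ is the flux through the boundary. The effort is
\begin{equation}\label{flux}
m(t)~=~\int_{\partial\Omega(t)}|\nabla u(t,x)|\,d\ell,
\end{equation}
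where $d\ell$ denotes arc-length. The next definition extends this construction to arbitrary sets.

\begin{definition}
Let $\Omega\subset\,]0,T]\times\R^2$ be a Borel set. An admissible pair $(u,\mu)$ is an {\em absorbing solution} on $\Omega$ if $u=0$ outside $\Omega$ (for $t>0$) and $\mu(\Omega)=0$.
\end{definition}

\begin{proposition}\label{p:61}
Assume {\bf (A1)}. If $(u,\mu)$ is an absorbing solution on $\Omega$, then $u'\le u$ for every admissible pair $(u',\mu')$ such that $u'=0$ outside $\Omega$.
In particular, a set carries at most one absorbing solution.
\end{proposition}

{\bf Proof.} Fix $\ve>0$. By Lemma~\ref{l:21} and an exhaustion argument, there is a compact set $S\subset\{0<t<T\}$, disjoint from $\Omega$, such that the restriction $\sigma$ of $\mu$ to $S$ has a
continuous potential and $(\mu-\sigma)(\Pi)\le\ve$. The function
$$\zeta~\doteq~u'-u-G*(\mu-\sigma)~=~G*\bigl(f(u')-f(u)\bigr)+G*\sigma-G*\mu'$$
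is upper semicontinuous, and $\zeta\le0$ on $S$. Hence, for every $\eta>0$, the function $(\zeta-\eta)_+$ vanishes near $S$. Outside $S$ one has $\zeta_t-\Delta\zeta\le f(u')-f(u)$, and $u'>u$ wherever $\zeta>\eta$.
By {\bf (F1)},
$$(\partial_t-\Delta)(\zeta-\eta)_+~\le~L(u'-u)_+$$
on the whole strip. Integrating, and letting $\eta\to0$, we obtain
$$\int(u'-u)_+(t,x)\,dx~\le~\ve+L\int_0^t\!\!\int(u'-u)_+\,dx\,ds .$$
Since $\ve$ is arbitrary, Gronwall's lemma and (\ref{rep}) give $u'\le u$. Uniqueness follows, because $u$ determines $\mu$ through (\ref{rd}).
\endproof

The density, the control and the cost are thus determined by the set alone. This leads to the following problem.
\begin{itemize}
\item[{\bf (MS)}] {\it Among all Borel sets $\Omega\subset\,]0,T]\times\R^2$ which carry an absorbing solution, find one for which the cost (\ref{cost}) of this solution is minimal.}
\end{itemize}

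\begin{theorem}\label{t:61}
Assume {\bf (A1)--(A3)}, and let $(u,\mu)$ be any optimal pair for {\bf (OP1)}.
\begin{itemize}
\item[(i)] The pair $(u,\mu)$ is the absorbing solution on $\Omega\doteq\{(t,x)\,;~t>0,~u(t,x)>0\}$. Consequently {\bf (MS)} has a solution, the two problems have the same minimum,
and the optimal pairs for {\bf (OP1)} are precisely the absorbing solutions on the optimal sets for {\bf (MS)}.
\item[(ii)] The measure $\mu$ is concentrated on $\partial\Omega$ and is singular w.r.t.~Lebesgue measure. Hence, unless $\mu=0$ is optimal, the infimum of $\J$ over controls in $\L^1(\Pi)$ is not attained.
\end{itemize}
\end{theorem}

{\bf Proof. 1.} By {\bf (A2)} and Theorem~\ref{t:41}, $\mu(\Omega)=0$. Together with Propositions~\ref{p:21} and~\ref{p:61}, this proves (i).
Outside the closure of $\Omega$ one has $u\equiv0$, hence $\mu=0$ by (\ref{rd}). Therefore $\mu$ is concentrated on $\partial\Omega$.
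\v

{\bf 2.} Let $y$ be an interior point of $\Pi$ where the set $\{u=0\}$ has density one, w.r.t.~parabolic balls. Since $u_t-\Delta u\le Lu$, by {\bf (F2)} we have
$$\|u\|_{\L^\infty(B(y,\rho/2))}~\le~C\rho^{-4}\iint_{B(y,\rho)}u~\le~o(1)\cdot\|u\|_{\L^\infty(B(y,\rho))}\qquad\hbox{as }\rho\to0 .$$
By iteration, $\|u\|_{\L^\infty(B(y,\rho))}=O(\rho^3)$. Testing (\ref{rd}) with a cutoff function we obtain
$$\mu(B(y,\rho))~\le~C\rho^2\|u\|_{\L^\infty(B(y,2\rho))}~=~o(\rho^4).$$
The absolutely continuous part of $\mu$ thus vanishes a.e.~on $\{u=0\}$. It also vanishes on $\Omega$, hence $\mu$ is singular. The last statement follows from Remark~\ref{r:31}.
\endproof

\begin{remark} {\rm In the model of \cite{BCS}, the effort per unit length depends only on the normal speed of the boundary, and is computed from a traveling profile.
For concave growth, Theorem~\ref{t:61} shows that nothing is lost by restricting the control to a moving boundary. The approximations lie only in replacing the flux in (\ref{flux})
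by that of a traveling profile, and $u$ by the characteristic function of $\Omega(t)$. Whether optimal sets are regular enough for (\ref{flux}) to hold in the classical sense remains an open question.}
\end{remark}

\end{document}
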